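# A SHARP DERIVATIVE-CODERIVATIVE ESTIMATE FOR SUBGRADIENT MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar and Zagrodny showed that the graphical derivative of a subgradient mapping is included in its coderivative when the function is prox-regular and subdifferentially continuous and the mapping is proto-differentiable. Here these assumptions are replaced by a first-order condition, which holds for all amenable functions and all prox-regular, subdifferentially continuous functions. Under that condition, the distance from the derivative to the coderivative is estimated by the square root of a trapezoidal-rule defect, with the best possible constant. The inclusion follows whenever the defect is zero. This covers the original theorem and also classes, such as the piecewise $C^2$ functions, in which prox-regularity and proto-differentiability can both fail. The inclusion is shown separately to hold for all lower semicontinuous definable functions.

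## 1. Introduction

When a function $f:\mathbb R^n\to\overline{\mathbb R}$ has no Hessian matrix, its second-order behavior can still be read from the tangents and normals to the graph of its subgradient mapping $\partial f$. Symmetry of the Hessian then turns into a relation between these two kinds of vectors. How much regularity does that relation need, and by how much can it fail? We give an estimate that bears on both questions.

Our notation follows [1]. For a set $C$ and $x\in C$, the tangent cone is $T_C(x)$. Its polar $\widehat N_C(x)$ is the cone of regular normals, and $N_C(x)$ is the cone of limits of regular normals. Subgradients are the general (limiting) ones. For $\bar v\in\partial f(\bar x)$, the *derivative* and *coderivative* of $\partial f$ are given by

$$z\in D(\partial f)(\bar x\,|\,\bar v)(w)\iff (w,z)\in T_{\operatorname{gph}\partial f}(\bar x,\bar v),$$

$$z\in D^*(\partial f)(\bar x\,|\,\bar v)(w)\iff (z,-w)\in N_{\operatorname{gph}\partial f}(\bar x,\bar v).$$

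Rockafellar and Zagrodny [2] (see also [1, Thm. 13.57]) proved that

$$D(\partial f)(\bar x\,|\,\bar v)(w)\subset D^*(\partial f)(\bar x\,|\,\bar v)(w)\quad\text{for all }w\tag{1.1}$$

if $f$ is prox-regular and subdifferentially continuous at $\bar x$ for $\bar v$, and $\partial f$ is proto-differentiable there. They also showed that (1.1) can fail without proto-differentiability, even for convex functions.

Later work has sharpened the picture within the prox-regular class. Under strict proto-differentiability the inclusion becomes an equation; see Hang and Sarabi [3] and Gfrerer [4]. Gfrerer and Outrata [5] located self-adjoint subspaces in the graph of the coderivative. When $\partial f$ is semismooth\*, such subspaces approximate the tangent vectors, and (1.1) can be deduced for prox-regular, subdifferentially continuous functions from [6, Props. 2.5, 2.12]. We know of no earlier result that measures the failure of (1.1).

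The measure we use is the error in the trapezoidal rule,

$$E(x,v)=f(x)-f(\bar x)-\tfrac12\langle v+\bar v,\,x-\bar x\rangle\quad\text{for }v\in\partial f(x).$$

Writing "osc" for supremum minus infimum, define the *defect* of $f$ at $\bar x$ for $\bar v$ by

$$\tau=\limsup_{r\searrow0}\ \frac1{r^2}\operatorname{osc}\big\{E(x,v)\,\big|\,v\in\partial f(x),\ |(x,v)-(\bar x,\bar v)|\le r\big\}.$$

Thus $\tau=0$ means that $E(x,v)=o(|(x,v)-(\bar x,\bar v)|^2)$. Expansions of this kind are known for functions with semismooth gradient [7, Prop. 7.4.10], and Gfrerer [4] established a nonsmooth trapezoidal rule for prox-regular functions under strict proto-differentiability. Our point is that the error in the rule controls the normals to the graph.

**Theorem 1.1.** *Suppose that $f:\mathbb R^n\to\overline{\mathbb R}$ is coherent at $\bar x$ for $\bar v$ (as it is when $f$ is amenable at $\bar x$, or is prox-regular and subdifferentially continuous at $\bar x$ for $\bar v$). Let $(w,z)$ be a nonzero element of $\operatorname{gph}D(\partial f)(\bar x\,|\,\bar v)$, and let $d$ be its distance from $\operatorname{gph}D^*(\partial f)(\bar x\,|\,\bar v)$. Then*

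$$\frac{d}{|(w,z)|+d}\ \le\ \sqrt{\frac{8\tau}{\pi}}.\tag{1.2}$$

*In particular, (1.1) holds if $\tau=0$. No smaller constant can replace $8/\pi$, even for strongly amenable functions on $\mathbb R^2$.*

The hypothesis is of first order. We call $f$ *coherent* at $\bar x$ for $\bar v\in\partial f(\bar x)$ if $(\bar x,\bar v)$ has a neighborhood whose intersection $G$ with $\operatorname{gph}\partial f$ has these three properties: $G$ is closed, the function $(x,v)\mapsto f(x)$ is continuous on $G$, and at each $(x,v)\in G$,

$$f(x')\ge f(x)+\langle v,x'-x\rangle+o\big(|(x',v')-(x,v)|\big)\quad\text{for }(x',v')\in G.\tag{1.3}$$

Inequality (1.3) is automatic when $v$ is a regular subgradient. It asks for less, since it only tests points $x'$ having a subgradient near $v$. For instance, $-|x|$ is coherent everywhere.

We recall the other terms. The function $f$ is *prox-regular and subdifferentially continuous* at $\bar x$ for $\bar v$ [8] if $\operatorname{epi}f$ is closed near $(\bar x,f(\bar x))$, $f(x)\to f(\bar x)$ as $(x,v)\to(\bar x,\bar v)$ in $\operatorname{gph}\partial f$, and for some $r>0$,

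$$f(x')\ge f(x)+\langle v,x'-x\rangle-\tfrac r2|x'-x|^2\tag{1.4}$$

whenever $x'$ is near $\bar x$ and $(x,v)\in\operatorname{gph}\partial f$ is near $(\bar x,\bar v)$.

It is *amenable* at $\bar x$ if locally $f=g\circ F$, with $F$ of class $C^1$ and $g$ proper, lsc and convex, under the constraint qualification

$$y\in\partial^\infty g(F(\bar x)),\quad\nabla F(\bar x)^*y=0\quad\Longrightarrow\quad y=0.\tag{1.5}$$

(For convex $g$, the horizon subgradients in (1.5) are the normals to $\operatorname{dom}g$.) It is *strongly amenable* if $F$ can be taken $C^2$, and is then prox-regular and subdifferentially continuous.

The mapping $\partial f$ is *proto-differentiable* at $\bar x$ for $\bar v$ if the sets $t^{-1}[\operatorname{gph}\partial f-(\bar x,\bar v)]$ converge as $t\searrow0$. It is *semismooth\** there [9] if for each $\varepsilon>0$, all $q\in\operatorname{gph}\partial f$ close enough to $\bar q=(\bar x,\bar v)$ satisfy

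$$|\langle u,q-\bar q\rangle|\le\varepsilon|u|\,|q-\bar q|\quad\text{for all }u\in\widehat N_{\operatorname{gph}\partial f}(q).\tag{1.6}$$

A function is *piecewise $C^2$* if it is continuous and agrees at each point with one of finitely many $C^2$ functions. It is *piecewise linear-quadratic* if it is proper and its domain is a finite union of polyhedral sets, on each of which it is a polynomial of degree at most 2.

**Corollary 1.2.** *For $\bar v\in\partial f(\bar x)$, the inclusion (1.1) holds in each of the following cases.*

(a) *$f$ is prox-regular and subdifferentially continuous, and $\partial f$ is proto-differentiable, at $\bar x$ for $\bar v$.*

(b) *$f$ is coherent, and $\partial f$ is semismooth\*, at $\bar x$ for $\bar v$.*

(c) *$f$ is piecewise $C^2$ around $\bar x$.*

(d) *$f=g\circ F$ around $\bar x$, where $F$ is $C^2$, $g$ is piecewise linear-quadratic but not necessarily convex, and (1.5) holds.*

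*In cases* (c) *and* (d), *one has in addition*

$$\limsup_{\substack{(x,v)\to(\bar x,\bar v)\\ v\in\partial f(x)}}\operatorname{gph}D(\partial f)(x\,|\,v)\ \subset\ \operatorname{gph}D^*(\partial f)(\bar x\,|\,\bar v).\tag{1.7}$$

Case (a) is the theorem of [2]. Case (d) removes the convexity of $g$ from the result in [2] on fully amenable functions, and so admits complementarity and other disjunctive constraints.

The estimate is derived in Section 2 by a penalization on the graph. Section 3 verifies coherence and proves Corollary 1.2. Section 4 shows that the constant is optimal and that (1.3) cannot be omitted. Section 5 treats definable functions, for which lower semicontinuity alone yields (1.1).

## 2. Normals Obtained by Penalization

We write $q=(x,v)$ and $Jq=(v,-x)$. The transformation $J$ is orthogonal, and $\langle Jq,q\rangle=0$ for all $q$. A pair $p=(w,z)$ belongs to the graph of the coderivative exactly when $Jp$ is normal to $\operatorname{gph}\partial f$. The closed ball of radius $\rho$ around $p$ is denoted by $\mathbb B(p,\rho)$.

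**Lemma 2.1.** *Let $G\subset\mathbb R^n\times\mathbb R^n$ be closed, and let $\varphi:G\to\mathbb R$ be a continuous function such that, at each $q\in G$,*

$$\varphi(q')\ge\varphi(q)+\langle Jq,q'-q\rangle+o(|q'-q|)\quad\text{for }q'\in G.\tag{2.1}$$

*Let $p\in G$ and $\rho>0$, and suppose that $\varphi-\varphi(p)<\pi\rho^2/4$ on $G\cap\mathbb B(p,\rho)$. Then there exist $q\in G$ and $u\in\widehat N_G(q)$ with $|q-p|<\rho$ and $|u-Jp|\le\rho$.*

**Proof.** Let $m$ be the maximum of $\varphi-\varphi(p)$ on $G\cap\mathbb B(p,\rho)$. Since $m<\pi\rho^2/4=\int_0^\rho\sqrt{\rho^2-s^2}\,ds$, there is a continuous function $\gamma$ on $[0,\rho]$ with

$$\gamma(0)=0,\qquad0\le\gamma(s)\le\sqrt{\rho^2-s^2},\qquad\int_0^\rho\gamma(s)\,ds>m.$$

The function $\psi(q)=\int_0^{|q-p|}\gamma(s)\,ds$ is $C^1$ inside the ball. Its gradient at $q$ is a multiple of $q-p$ and has length $\gamma(|q-p|)$.

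Let $q$ maximize $\varphi-\psi$ over $G\cap\mathbb B(p,\rho)$. At points of $G$ on the boundary sphere, the value is less than at $p$. Hence $r=|q-p|<\rho$. Maximality and (2.1) give

$$\langle Jq-\nabla\psi(q),\,q'-q\rangle\le o(|q'-q|)\quad\text{for }q'\in G,$$

so $u=Jq-\nabla\psi(q)$ belongs to $\widehat N_G(q)$. In the expression $u-Jp=J(q-p)-\nabla\psi(q)$, the two terms are orthogonal. Therefore $|u-Jp|^2=r^2+\gamma(r)^2\le\rho^2$. □

Replacing $f$ by $f(\bar x+\cdot)-f(\bar x)-\langle\bar v,\cdot\rangle$ translates the graph of $\partial f$ and leaves the values of $E$ unchanged. We may therefore assume, when convenient, that $\bar x=0$, $\bar v=0$ and $f(0)=0$. We then set

$$\varphi(x,v)=2E(x,v)=2f(x)-\langle x,v\rangle.$$

For any $q=(x,v)$ and $q'=(x',v')$ in $\operatorname{gph}\partial f$, direct expansion shows that

$$\varphi(q')-\varphi(q)-\langle Jq,q'-q\rangle=2[f(x')-f(x)]-\langle v+v',x'-x\rangle.\tag{2.2}$$

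The right side equals $2[f(x')-f(x)-\langle v,x'-x\rangle]-\langle v'-v,x'-x\rangle$. Hence, if $f$ is coherent, $\varphi$ is continuous and satisfies (2.1) on the set $G$ in the definition of coherence.

**Proof of the estimate (1.2).** Normalize as above and put $p=(w,z)$. We can suppose $\tau<\infty$. Choose $t^\nu\searrow0$ and $p^\nu\to p$ with $t^\nu p^\nu\in G$. Consider any $\rho>0$ such that

$$\frac{\rho}{|p|+\rho}>\sqrt{\frac{8\tau}{\pi}}.\tag{2.3}$$

The ball $\mathbb B(t^\nu p^\nu,t^\nu\rho)$ lies in the ball of radius $t^\nu(|p^\nu|+\rho)$ around the origin. For large $\nu$, the oscillation of $\varphi$ over the part of $G$ in that ball is thus at most

$$(2\tau+o(1))\,(t^\nu)^2(|p^\nu|+\rho)^2<\frac\pi4(t^\nu\rho)^2.$$

Lemma 2.1 furnishes $q^\nu\in G$ with $q^\nu\to0$, and $u^\nu\in\widehat N_G(q^\nu)$ with $|u^\nu/t^\nu-Jp^\nu|\le\rho$. Near the origin, $G$ coincides with $\operatorname{gph}\partial f$. Any cluster point of $u^\nu/t^\nu$ therefore belongs to $N_{\operatorname{gph}\partial f}(0,0)$ and lies within $\rho$ of $Jp$. This means that $d\le\rho$.

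If (1.2) were false, (2.3) would hold for some $\rho\in(0,d)$, which is impossible. When $\tau=0$ we get $d=0$, and (1.1) follows because the graph of the coderivative is a closed cone. □

## 3. Coherent Functions and Vanishing Defect

We first confirm that coherence is widely available.

**Proposition 3.1.** *A function $f$ is coherent at $\bar x$ for $\bar v\in\partial f(\bar x)$ under any one of these conditions:*

(i) *$f$ is prox-regular and subdifferentially continuous at $\bar x$ for $\bar v$;*

(ii) *$f$ is amenable at $\bar x$;*

(iii) *$f$ is lipschitzian around $\bar x$, and is semismooth at each $x$ near $\bar x$ in the sense that $f(x')=f(x)+\langle v',x'-x\rangle+o(|x'-x|)$ for $v'\in\partial f(x')$.*

**Proof.** Let $G$ be the part of $\operatorname{gph}\partial f$ in a small closed ball around $(\bar x,\bar v)$. Consider points $(x^\nu,v^\nu)\in G$ converging to $(x,v)$. Closedness and continuity both follow once we know that $f(x^\nu)\to f(x)$ with $f(x)$ finite, because then $v\in\partial f(x)$ by [1, 8.7].

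In (i), inequality (1.4) gives $f(x)\ge\limsup f(x^\nu)$. The values $f(x^\nu)$ stay near $f(\bar x)$, so the local closedness of $\operatorname{epi}f$ gives $f(x)\le\liminf f(x^\nu)$. Also, (1.4) implies (1.3).

In (ii), at every $x'\in\operatorname{dom}f$ near $\bar x$ all subgradients are regular, and $\partial f(x')=\nabla F(x')^*\partial g(F(x'))$ [1, 10.6, 10.25]. This gives (1.3). The multipliers $y\in\partial g(F(x'))$ representing elements of $G$ are bounded if the ball is small enough. Otherwise, dividing the subgradient inequality for $g$ by $|y|$ and passing to the limit would produce a unit vector violating (1.5). We can therefore take $y^\nu\in\partial g(F(x^\nu))$ bounded, and the convexity and lower semicontinuity of $g$ yield $g(F(x^\nu))\to g(F(x))<\infty$.

In (iii), $f$ is continuous, and (1.3) follows because $\langle v'-v,x'-x\rangle=O(|(x',v')-(x,v)|^2)$. □

**Proposition 3.2.** *In case* (a) *of Corollary 1.2, $\tau=0$.*

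**Proof.** Normalize as in Section 2. Applying (1.4) at both $q$ and $q'$, and using (2.2), we get

$$\big|\varphi(q')-\varphi(q)-\langle Jq,q'-q\rangle\big|\le(1+r)|q'-q|^2\tag{3.1}$$

for all $q,q'\in\operatorname{gph}\partial f$ near the origin.

Let $q^\nu\to0$ in $\operatorname{gph}\partial f$, with $t^\nu=|q^\nu|>0$ and $q^\nu/t^\nu\to p$. It suffices to prove that $\varphi(q^\nu)/(t^\nu)^2\to0$. Fix an integer $m\ge1$. By proto-differentiability there are points $q_j^\nu\in\operatorname{gph}\partial f$, for $j=0,\dots,m$, with

$$q_0^\nu=0,\qquad q_m^\nu=q^\nu,\qquad q_j^\nu/t^\nu\to(j/m)p.$$

Apply (3.1) to consecutive points and add. Since $\langle Jp,p\rangle=0$ and $|p|=1$, this gives $\limsup|\varphi(q^\nu)|/(t^\nu)^2\le(1+r)/m$. The integer $m$ was arbitrary. □

**Proposition 3.3.** *In case* (b) *of Corollary 1.2, $\tau=0$.*

**Proof.** We use the viability theorem in the following form [10, Section 4.2]. Let $G$ be closed, and let $\Phi$ be a bounded, continuous mapping with nonempty, compact, convex values. If $\min_{a\in\Phi(q)}\langle u,a\rangle\le0$ for all $q\in G$ and $u\in\widehat N_G(q)$, then from each point of $G$ there starts a solution of $\dot q\in\Phi(q)$ that stays in $G$ on $[0,\infty)$.

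Normalize, and take $G$ from the definition of coherence. Given $\varepsilon\in(0,\frac12)$, choose $\delta>0$ so that $G$ agrees with $\operatorname{gph}\partial f$ on a neighborhood of $\mathbb B(0,2\delta)$ and (1.6) holds in that ball. Let $\chi$ be a continuous function with values in $[0,1]$, equal to 1 on $\mathbb B(0,\delta)$ and to 0 outside $\mathbb B(0,2\delta)$. By (1.6), the theorem applies to

$$\Phi(q)=\chi(q)\,\mathbb B(-q,\varepsilon|q|).$$

A solution starting at $q_0\in G\cap\mathbb B(0,\delta)$ has nonincreasing norm, so $\chi=1$ along it. Hence $|q(s)|^2\le e^{-s}|q_0|^2$. As $s'\to s$, we have

$$q(s')-q(s)=(s'-s)[-q(s)+a],\qquad|a|\le\varepsilon|q(s)|+o(1).$$

By (2.1), the continuous function $\beta(s)=\varphi(q(s))$ therefore satisfies

$$\liminf_{s'\to s}\frac{\beta(s')-\beta(s)}{|s'-s|}\ge-\varepsilon e^{-s}|q_0|^2.$$

The limits from the right show that $\beta(s)-\varepsilon e^{-s}|q_0|^2$ is nondecreasing. The limits from the left show that $\beta(s)+\varepsilon e^{-s}|q_0|^2$ is nonincreasing. Both tend to 0 as $s\to\infty$, so $|\varphi(q_0)|\le\varepsilon|q_0|^2$. □

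**Proposition 3.4.** *In cases* (c) *and* (d) *of Corollary 1.2, $f$ is coherent at $\bar x$ for $\bar v$, and $\tau=0$.*

**Proof.** In both cases $\operatorname{dom}f$ is closed near $\bar x$, and $f$ is continuous relative to it. This gives the closedness and continuity required for coherence. The rest will follow if we show that

$$f(x^\nu)-f(x)=\tfrac12\langle v^\nu+v,\,x^\nu-x\rangle+o(|x^\nu-x|^2)\tag{3.2}$$

whenever $(x^\nu,v^\nu)\to(x,v)$ in $\operatorname{gph}\partial f$, with $x$ near $\bar x$. We are free to pass to subsequences. We claim that there are a $C^2$ mapping $F$ and vectors $y^\nu\to y$ with

$$v^\nu=\nabla F(x^\nu)^*y^\nu,\qquad f(x^\nu)-f(x)=\tfrac12\langle y^\nu+y,\,F(x^\nu)-F(x)\rangle.\tag{3.3}$$

In (c), let $F=(f_1,\dots,f_m)$ list the $C^2$ pieces. The function $f$ is locally lipschitzian, and each subgradient is a convex combination of the gradients of the active pieces [11, Chapter 4]. Let $y^\nu$ be the vector of coefficients for $v^\nu$. We can suppose that $y^\nu\to y$ and that the active set at $x^\nu$ is a fixed set $I$. The pieces in $I$ are also active at $x$, so $f_i(x^\nu)-f_i(x)=f(x^\nu)-f(x)$ for $i\in I$. This proves (3.3).

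In (d), $g$ is continuous relative to its closed domain. By [1, 8.7], condition (1.5) persists at all nearby points of $\operatorname{dom}f$. The chain rule [1, 10.6] gives $y^\nu\in\partial g(F(x^\nu))$ with $v^\nu=\nabla F(x^\nu)^*y^\nu$. These vectors are bounded by (1.5) at $x$ and [1, 8.7], so we can suppose $y^\nu\to y$.

For each nonempty face $C$ of one of the polyhedral pieces of $g$, let $g_C$ be a polynomial of degree at most 2 representing $g$ on $C$, and put

$$S_C=\{(a,b)\mid a\in C,\ b-\nabla g_C(a)\perp C-C\}.$$

If $b$ is a regular subgradient of $g$ at a relative interior point $a$ of $C$, then $(a,b)\in S_C$. The sets $S_C$ are closed and finite in number, so they cover $\operatorname{gph}\partial g$. We can therefore suppose that a single $S_C$ contains all the pairs $(F(x^\nu),y^\nu)$, and hence also $(F(x),y)$. The trapezoidal rule is exact for $g_C$, and (3.3) follows.

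Finally, put $\xi=x^\nu-x$, and let $Q(\xi)$ be the second-order term in the Taylor expansion of $F$ at $x$. Then

$$F(x^\nu)-F(x)=\nabla F(x)\xi+Q(\xi)+o(|\xi|^2)=\nabla F(x^\nu)\xi-Q(\xi)+o(|\xi|^2).$$

In (3.3), pair the first expansion with $y$ and the second with $y^\nu$. Since $v=\nabla F(x)^*y$ and $\langle y-y^\nu,Q(\xi)\rangle=o(|\xi|^2)$, we obtain (3.2). □

**Proof of Corollary 1.2.** Propositions 3.1–3.4 show that in every case $f$ is coherent with $\tau=0$, so (1.2) gives (1.1). Conditions (c) and (d) persist at nearby points of $\operatorname{dom}f$. The outer semicontinuity of the normal cone mapping then gives (1.7). □

For an example beyond the reach of [2], take

$$f(x_1,x_2)=\min\{0,\ \gamma(x_1)-|x_2|\},\qquad\gamma(s)=s^3\sin\log|s|,\quad\gamma(0)=0.$$

This function is piecewise $C^2$. Near the origin, $\operatorname{gph}\partial f$ is the closure of $\{(x,0)\mid|x_2|<\gamma(x_1)\}$. That set has gaps comparable to their distance from the origin, so $\partial f$ is not proto-differentiable at 0 for 0. Nor is $f$ prox-regular there, since $f(0,x_2)=-|x_2|$.

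## 4. Sharpness of the Estimate

The next result completes the proof of Theorem 1.1. It also shows that $\sqrt\tau$ cannot be replaced in (1.2) by a multiple of a higher power of $\tau$, and that proto-differentiability does not imply (1.1) for functions that are merely amenable. The use of a sawtooth function together with the indicator of a sector comes from [2, Prop. 3.3].

**Proposition 4.1.** *For every $c\in(0,\sqrt{8/\pi})$ there are an amenable function $f$ on $\mathbb R^2$ with $0\in\partial f(0)$, and a nonzero $p\in\operatorname{gph}D(\partial f)(0\,|\,0)$, such that the distance $d$ from $p$ to $\operatorname{gph}D^*(\partial f)(0\,|\,0)$ satisfies*

$$\frac d{|p|+d}>c\sqrt\tau.$$

*The defect $\tau$ can be made arbitrarily small. In addition, one can arrange either that $f$ is strongly amenable, or that $\partial f$ is proto-differentiable at 0 for 0.*

**Proof.** *Step 1: two profile functions.* Fix $\varepsilon\in(0,\frac12)$. Consider a circular arc from $(0,0)$ to $(1,0)$ that lies below the horizontal axis and is slightly shorter than a semicircle. Let $\ell$ be its length, and $A$ the area between it and its chord. For the semicircle, $\ell-2A=\pi/4$, so we can choose the arc with $\ell-2A<\pi/4+\varepsilon$.

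Let $H$ be an even function on $\mathbb R$ with compact support, $C^\infty$ on $[0,\infty)$, such that $H(0)=0$ and the graph of $H'$ over $[0,1]$ is this arc. Then $H$ is $C^2$, and $H''$ is lipschitzian. Put $P(Y)=2H(Y)-YH'(Y)$. Let $\mu$ be an even function with compact support, $C^\infty$ on $[0,\infty)$, with

$$\mu(Y)=\varepsilon+P(Y)+\int_0^{|Y|}\sqrt{1+H''(s)^2}\,ds\quad\text{for }|Y|\le2.\tag{4.1}$$

The arc lies in the unit disk, so on $[0,1]$ we have $|P'|=|H'-YH''|\le\sqrt{1+(H'')^2}$. Thus $\mu$ is nondecreasing on $[0,1]$. Since $P(0)=0$ and $P(1)=-2A$,

$$\varepsilon\le\mu\le\pi/4+2\varepsilon\quad\text{on }[-1,1].\tag{4.2}$$

Although $\mu$ has a corner at 0, the function $\lambda(Y)=\mu(Y)-Y\mu'(Y)$, with $\lambda(0)=\mu(0)$, is lipschitzian.

*Step 2: the construction.* Let $M$ be large. The constants in all $O$-terms below depend only on $H$ and $\mu$. Let $\sigma$ be an even, 1-periodic, continuous, piecewise affine function that increases strictly from 0 to 1 on $[0,\frac12]$ and has mean value $\bar\sigma<M^{-2}$. For $t>0$, take either

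$$b(t)=\sigma(N\log t)\ \text{ with }N\text{ large},\qquad\text{or}\qquad b(t)=\sigma(1/t),$$

and let $B(t)=\int_0^tb$. In the first case $B(t)/t\to\bar\sigma$ as $N\to\infty$, uniformly in $t$. In the second, $B(t)/t\to\bar\sigma$ as $t\searrow0$. In both cases, therefore, the following hold for all small $t$:

(α) $B(t)\le t/M^2$;

(β) if $b(t)<1$, then $b$ increases at rate at least $M^2/t$ in one of the two directions from $t$.

For $(t,y)\in\mathbb R^2$, define $h(t,y)=0$ if $t\le0$, and otherwise

$$h(t,y)=t^2\Big[H(Y)-\frac1M\int_U^Y\mu(s)\,ds\Big],\qquad Y=\frac yt,\quad U=\frac{y-MB(t)}t.$$

By (α), $0\le Y-U\le1/M$ for small $t$. Differentiation gives

$$\begin{aligned}h_t&=tP(Y)-t\,b(t)\,\mu(U)-\frac tM\int_U^Y\lambda(s)\,ds,\\ h_y&=tH'(Y)-\frac tM\big[\mu(Y)-\mu(U)\big].\end{aligned}\tag{4.3}$$

The function $h$ vanishes outside a sector around the positive $t$-axis. It is $C^1$ on $\mathbb R^2$, with $\nabla h(0)=0$, and $\nabla h$ is locally lipschitzian away from the origin. Put

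$$K=\{(t,y)\mid|y|\le t\},\qquad g=h+\delta_K.$$

Then $g$ is amenable, and $\partial g=\nabla h+N_K$.

With the first choice of $b$, the product $tb'(t)$ is bounded, so $\nabla h$ is lipschitzian. Then $g$ is a convex function minus a quadratic, and hence is strongly amenable.

With the second choice, (4.3) has the form

$$\nabla h(x)=A_0(x)-b(t)A_1(x)+o(|x|)\quad\text{for }x=(t,y)\in K,$$

where $A_0$ and $A_1$ are continuous and positively homogeneous. Every tangent vector to $\operatorname{gph}\partial g$ at the origin is therefore of the form

$$\big(x,\ A_0(x)-\beta A_1(x)+u\big),\qquad x\in K,\quad\beta\in[0,1],\quad u\in N_K(x).$$

Each such vector is a limit of elements of $r^{-1}\operatorname{gph}\partial g$ as $r\searrow0$. This is clear for $x=0$. For $x\ne0$, use the points $rs_rx$, with $s_r\to1$ chosen so that $b(rs_rt)=\beta$. Thus $\partial g$ is proto-differentiable at 0 for 0.

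*Step 3: excluding normals.* We claim that, for large $M$, no $(w,z)\in\operatorname{gph}D^*(\partial g)(0\,|\,0)$ satisfies

$$|w_1-1|<1/M,\qquad|z_1|<M,\qquad w_2^2+z_2^2<(1-\varepsilon)^2.\tag{4.4}$$

These conditions are open. So it is enough to rule out that $(z,-w)$ is a regular normal to $\operatorname{gph}\partial g$ at a point $(x,v)$ near the origin. Suppose it is one.

For large $M$, (4.4) puts $w$ in the interior of $K$. If $x$ is on the boundary of $K$, take a nonzero $u\in N_K(x)$. The graph contains $(x,v+su)$ for $s\ge0$, which forces $\langle w,u\rangle\ge0$. But $\langle w,u\rangle<0$, since $u$ lies in the polar of $K$.

Hence $x=(t,y)$ is interior to $K$. Because $\nabla h$ is lipschitzian near $x$, the function $\theta=w_1h_t+w_2h_y$ satisfies

$$\theta(x')\ge\theta(x)+\langle z,x'-x\rangle+o(|x'-x|).\tag{4.5}$$

First vary $t$. We have $t\,\partial_tY=O(1)$ and $t\,\partial_tU=-U-Mb=O(M)$. By (4.3), for $t'$ near $t$,

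$$\theta(t',y)-\theta(t,y)=-w_1t\mu(U)\,[b(t')-b(t)]+O(M)|t'-t|.$$

By (4.2), $\mu(U)\ge\varepsilon-O(1/M)$. If $b(t)<1$, property (β) makes $\theta$ decrease in one direction at rate at least $\varepsilon M^2-O(M)$. For large $M$ this contradicts (4.5) and $|z_1|<M$. Thus $b(t)=1$.

Now vary $y$ in the direction $s$, where $s=1$ if $U\ge0$ and $s=-1$ otherwise. By (4.1), the one-sided derivative of $\mu$ at $U$ in this direction is $sP'(U)+\sqrt{1+H''(U)^2}$. The functions $P'$ and $H''$ are lipschitzian, $|Y-U|\le1/M$, and $|w_1-1|<1/M$. So by (4.3), the derivative of $\theta$ in the direction $(0,s)$ is

$$-\sqrt{1+H''(Y)^2}+sw_2H''(Y)+O(1/M).$$

By (4.5) this is at least $sz_2$. Using (4.4) and the Cauchy–Schwarz inequality, we get

$$\sqrt{1+H''(Y)^2}\le|w_2H''(Y)-z_2|+O(1/M)\le(1-\varepsilon)\sqrt{1+H''(Y)^2}+O(1/M).$$

This is false for large $M$, and the claim is proved.

*Step 4: rescaling.* Let $f(t,y)=M^{-2}g(t,My)$. This change preserves amenability, strong amenability and proto-differentiability. We have

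$$\operatorname{gph}\partial f=L(\operatorname{gph}\partial g),\qquad L=\operatorname{diag}(1,M^{-1},M^{-2},M^{-1}).$$

Since $L^*JL=M^{-2}J$, the graphs of both the derivative and the coderivative are transformed by $L$ (compare [2, Lemma 3.1]). By Step 3, $\operatorname{gph}D^*(\partial f)(0\,|\,0)$ misses the open ball of radius $(1-\varepsilon)/M$ around $(1,0,0,0)$.

By (4.3), $h_t(t,0)/t=O(1)$ and $h_y(t,0)/t=O(1/M)$. Taking a cluster point as $t\searrow0$, we find a vector $p\in\operatorname{gph}D(\partial f)(0\,|\,0)$ with $p=(1,0,0,0)+O(M^{-2})$. For this vector,

$$\frac d{|p|+d}\ge\frac{1-\varepsilon}M-O(M^{-2}).\tag{4.6}$$

It remains to bound the defect. Vectors in $N_K(x)$ are orthogonal to $x$. So for $x=(t,y)\in K\setminus\{0\}$ with $t$ small, and $v\in\partial g(x)$, (4.3) gives

$$2g(x)-\langle x,v\rangle=2h-th_t-yh_y=t^2\big[b(t)\mu(U)+O(1/M)\big].$$

At $x=0$ the left side is 0. The value of $2E$ for $f$ at $L(x,v)$ is $M^{-2}$ times this expression, and $t\le|L(x,v)|$. By (4.2),

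$$\tau\le M^{-2}\big[\pi/8+\varepsilon+O(1/M)\big].\tag{4.7}$$

Choose $\varepsilon$ with $c\sqrt{\pi/8+\varepsilon}<1-\varepsilon$, and then take $M$ large. The proposition follows from (4.6) and (4.7). □

Some first-order hypothesis is needed as well. To show this we adapt the Baire category method of Borwein, Moors and Wang [12] for producing functions with large subdifferentials.

**Proposition 4.2.** *There is a locally lipschitzian function $f$ on $\mathbb R^2$ with $0\in\partial f(0)$, such that $\tau=0$ and $\partial f$ is proto-differentiable at 0 for 0, but (1.1) fails.*

**Proof.** Let $R$ be rotation through a right angle, and put

$$\Phi(x)=\{aRx+|x|^2u\mid0\le a\le1,\ |u|\le1\}.$$

This mapping is continuous, has compact convex values, and has $0\in\operatorname{int}\Phi(x)$ for $x\ne0$. Let $X$ consist of the locally lipschitzian functions $f$ with $f(0)=0$ and $\nabla f(x)\in\Phi(x)$ almost everywhere. Under locally uniform convergence, $X$ is a compact metrizable space. Every $f\in X$ has $\partial f(x)\subset\Phi(x)$ for all $x$.

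Fix $x_0\ne0$, $v_0\in\operatorname{int}\Phi(x_0)$ and an integer $k\ge1$. Let $X_k(x_0,v_0)$ be the set of $f\in X$ for which $f-\langle v_0,\cdot\rangle$ is smaller at $x_0$ than at every point of some circle around $x_0$ of radius less than $1/k$. This set is open.

To see that it is dense, take $f\in X$ and numbers $\alpha<\gamma<\beta<1$ close to 1, with $v_0\in\operatorname{int}\beta\Phi(x_0)$. On a small disk $V$ around $x_0$ that misses the origin, we have $\alpha\Phi(x)\subset\gamma\Phi(x_0)$ and $\beta\Phi(x_0)\subset\Phi(x)$. Let $s$ be the support function of $\Phi(x_0)$. Then $\alpha f(x)\le\alpha f(x_0)+\gamma s(x-x_0)$ on $V$. For small $\eta>0$, replace $\alpha f$ on $V$ by

$$\min\{\alpha f(x),\ \alpha f(x_0)-\eta+\beta s(x-x_0)\}.$$

This changes $\alpha f$ by at most $\eta$, and not at all near the boundary of $V$. The resulting function lies in $X$ and equals the second expression near $x_0$. It therefore belongs to $X_k(x_0,v_0)$.

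By Baire's theorem, some $f$ lies in all these sets, as $k$ varies and $(x_0,v_0)$ ranges over a countable set dense in $\operatorname{gph}\Phi$. For each such pair, $f-\langle v_0,\cdot\rangle$ has local minima arbitrarily close to $x_0$, so $v_0\in\partial f(x_0)$. Since $\operatorname{gph}\partial f$ is closed, $\partial f=\Phi$.

We have $|\langle x,v\rangle|\le|x|^3$ for $v\in\Phi(x)$. The mean value theorem then gives $|f(x)|\le|x|^3$, so $\tau=0$. The formula for $\Phi$ shows that $\partial f$ is proto-differentiable at 0 for 0, with

$$D(\partial f)(0\,|\,0)(w)=\{aRw\mid0\le a\le1\}.$$

Each point $(x,v)$ of $\operatorname{gph}\Phi$ lies on the graph of a smooth selection $x'\mapsto aRx'+|x'|^2u$. A regular normal $(z,-w)$ at that point must therefore satisfy $z=-aRw+2\langle u,w\rangle x$. In the limit,

$$D^*(\partial f)(0\,|\,0)(w)\subset\{-aRw\mid0\le a\le1\}.$$

For $w\ne0$, the vector $Rw$ belongs to the derivative but not to the coderivative. □

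## 5. The Definable Case

The examples of Section 4 rely on infinitely many oscillations. These cannot occur in a semialgebraic function or, more generally, in a function definable in an o-minimal structure on the real field. For such functions a direct argument gives the inclusion without coherence, and even without closedness of $\operatorname{gph}\partial f$. Like the approach of [5], it works with self-adjoint tangent subspaces. The facts about definable sets that we use can be found in [13].

**Theorem 5.1.** *If $f:\mathbb R^n\to(-\infty,\infty]$ is lower semicontinuous and definable, then (1.1) holds for every $\bar x$ and every $\bar v\in\partial f(\bar x)$.*

**Proof.** We use the projection formula of Bolte, Daniilidis, Lewis and Shiota [14]. It provides a partition of $\operatorname{dom}f$ into finitely many definable $C^3$ manifolds $X_i$, on each of which $f$ is $C^3$, such that $G=\operatorname{gph}\partial f$ is covered by the sets

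$$L_i=\{(x,v)\mid x\in X_i,\ \langle v,\cdot\rangle\text{ agrees with }d(f|_{X_i})(x)\text{ on the tangent space to }X_i\}.$$

Each $L_i$ is an $n$-dimensional $C^2$ submanifold on which the form $\langle v,dx\rangle$ is exact. Its tangent spaces $T$ therefore satisfy $JT=T^\perp$.

Let $G_0$ be the definable set of points of $G$ near which $G$ is contained in a single $L_i$. It is dense in $G$. Indeed, in any nonempty relatively open subset of $G$, one of the finitely many sets $L_i\cap G$ is somewhere dense. Being locally closed in $G$, that set has relative interior points there.

Let $\bar q=(\bar x,\bar v)$ and $p\in T_G(\bar q)$. Then $(0,p)$ is in the closure of $\{(t,u)\mid t>0,\ \bar q+tu\in G_0\}$. By curve selection and the monotonicity theorem, there is a definable $C^1$ curve $q(t)$ in $G_0$, for small $t>0$, with $(q(t)-\bar q)/t\to p$. The components of $\dot q(t)$ have limits in $\overline{\mathbb R}$ as $t\searrow0$. L'Hôpital's rule then shows that $\dot q(t)\to p$.

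Near $q(t)$, the set $G$ lies in some $L_i$. The tangent space $T$ to $L_i$ at $q(t)$ thus contains both $\dot q(t)$ and $T_G(q(t))$. It follows that

$$J\dot q(t)\in T^\perp\subset\widehat N_G(q(t)).$$

Letting $t\searrow0$, we obtain $Jp\in N_G(\bar q)$, which is (1.1). □
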